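\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title[A short proof of the EM rates for stable SDEs]{A short proof of the convergence rates of Euler--Maruyama schemes with decreasing step sizes for stable SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the equation $\dif X_t=b(X_t)\dif t+A\dif Z_t$ in $\R^d$, with a Lipschitz drift that is dissipative at large distances and a rotationally invariant $\alpha$-stable noise, $1<\alpha<2$. Chen, Jin, Xiao and Xu obtained Wasserstein-1 rates for two Euler--Maruyama approximations of its invariant measure with decreasing steps $\gamma_n$. We give a short, self-contained proof of their three theorems. The exponential contraction and the regularity of the semigroup are derived from a renewal inequality at the first large jump and a variation of constants formula. The same formula gives the one-step errors.

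The argument also yields more. The constants are polynomial in $d$ instead of doubly exponential. For stable innovations the rate is $\gamma_n^{1/\alpha}$, and it becomes $\gamma_n$ when $b$ has bounded second derivatives. For Pareto innovations the rate $\gamma_n^{(2-\alpha)/\alpha}$ needs only a Lipschitz drift. The threshold in the step-size condition must depend on the drift, and we make this dependence explicit.
\end{abstract}

\maketitle

\section{Introduction and Main results}

Fix $\alpha\in(1,2)$ and a positive definite matrix $A\in\R^{d\times d}$. Let $Z$ be the L\'evy process in $\R^d$ with $\E e^{i\langle u,Z_t\rangle}=e^{-t|u|^\alpha}$. Our subject is the long-time approximation of
\begin{equation}\label{e:SDE}
\dif X_t=b(X_t)\dif t+A\dif Z_t,\qquad X_0=x,
\end{equation}
and of its invariant measure $\nu$. Given step sizes $\gamma_n>0$, put $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. The Euler--Maruyama (EM) scheme with stable innovations is
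\begin{equation}\label{e:EM}
Y_{t_n}=Y_{t_{n-1}}+\gamma_nb(Y_{t_{n-1}})+A(Z_{t_n}-Z_{t_{n-1}}),\qquad Y_0=x,
\end{equation}
and the one with Pareto innovations is
\begin{equation}\label{e:EM2}
\tilde Y_{t_n}=\tilde Y_{t_{n-1}}+\gamma_nb(\tilde Y_{t_{n-1}})+\gamma_n^{1/\alpha}A\tilde Z_n/\beta,\qquad \tilde Y_0=x.
\end{equation}
The $\tilde Z_n$ are i.i.d.\ with density $\alpha\sigma_{d-1}^{-1}|z|^{-d-\alpha}1_{\{|z|>1\}}$, and $\beta^\alpha=\alpha/(\sigma_{d-1}d_\alpha)$. Here $\sigma_{d-1}$ is the area of the unit sphere and $d_\alpha|z|^{-d-\alpha}\dif z$ is the L\'evy measure of $Z$:
\[
\sigma_{d-1}=\frac{2\pi^{d/2}}{\Gamma(\frac d2)},\qquad
d_\alpha=\frac{\alpha2^{\alpha-1}\Gamma(\frac{d+\alpha}2)}{\pi^{d/2}\Gamma(1-\frac\alpha2)}.
\]

\subsection{Motivations and related work}

For Brownian noise, Pag\`es and Panloup \cite{PP} bounded the error of the decreasing-step scheme in terms of its last step. For stable noise, Chen, Deng, Schilling and Xu \cite{CDSX} treated \eqref{e:EM} and \eqref{e:EM2} with a constant step, and Chen, Jin, Xiao and Xu \cite{CJXX} treated decreasing steps. Our aim is to simplify the proofs of the three main theorems of \cite{CJXX}.

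Those proofs rest on two substantial inputs. The first is the exponential contraction of \eqref{e:SDE} in $W_1$, which comes from the coupling theorem of Liang and Wang \cite{LiangWang}. That theorem, like those in \cite{LuoWang,Majka,JWang}, requires the construction of a Markov coupling and of a suitable concave distance. The second is a bound on the Hessian of the semigroup, obtained as in \cite{CDSX} by Malliavin calculus.

Later work uses inputs of the same kind. Chen, Xu, Zhang and Zhang \cite{CXZZ} treat multiplicative noise and a constant step by Stein's method. They quote the contraction, and they deduce the Hessian bound for Lipschitz coefficients from heat kernel estimates. They also remark that their results extend to Pareto innovations. Dang and Zhu \cite{DZ} give a first-order rate for a constant step and cylindrical stable noise; their paper uses a coupling and a Bismut formula. Alfonsi, Bally and Kohatsu-Higa \cite{ABK} give an abstract framework for decreasing steps in which a one-step contraction is the main hypothesis.

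We prove both inputs directly, in Section~\ref{s:reg}. First, dissipativity brings any two solutions within a bounded distance, and one large jump of the noise blurs a difference of that size. This gives a renewal inequality in a seminorm weaker than the Lipschitz seminorm. Second, we compare $X$ with a deterministic curve plus the noise. When the curve solves $\dot\phi=b(\phi)$, the comparison upgrades the weak estimate to the gradient and Hessian bounds. When the curve is a straight line, it gives the error of one EM step.

The individual devices are known. The telescoping sum, the step-size condition and the Lyapunov function follow \cite{CDSX,CJXX,PP}. The comparison formula is the Alekseev--Gr\"obner formula \cite{Alekseev}. Freezing the drift along its flow comes from Schauder theory \cite{CMP,KP}, and differentiating through Gaussian subordination comes from \cite{Zhang}. Coupling at large jumps is used in \cite{Xu}, distances that jump at the diagonal in \cite{HM,Majka}, and smoothing as a route from ergodicity to gradient decay in \cite{FYWang}. The Pareto estimate uses the classical accompanying compound Poisson law \cite{GK}. What we add is their combination into a short proof, together with the constants that it produces.

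\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\nabla_u$ for the derivative in the direction $u$. The Lipschitz constant of $f$ is $\|f\|_{\Lip}$, and $\Lip(1)$ is the set of real functions with $\|f\|_{\Lip}\le1$. We put $V(x)=(1+|x|^2)^{1/2}$ and write $\Law(\xi)$ for the law of $\xi$. The probability measures with a finite first moment form a complete metric space under
\[
W_1(\mu,\mu')=\sup_{h\in\Lip(1)}|\mu(h)-\mu'(h)|;
\]
see \cite[Chapter 6]{Villani}.

About $Z$ we use only the L\'evy--It\^o decomposition and subordination \cite[Sections 19 and 30]{Sato}. The latter says that $Z_t=B_{S_t}$, where $B$ is a standard Brownian motion and $S$ is an independent subordinator with $\E e^{-uS_t}=e^{-t(2u)^{\alpha/2}}$. The jumps of $S$ larger than $\ell^2$ arrive at rate $c_\alpha\ell^{-\alpha}$, where $c_\alpha=2^{\alpha/2}/\Gamma(1-\frac\alpha2)$. Throughout, $G$ is a standard Gaussian vector in $\R^d$, independent of everything else, so that $Z_t$ has the law of $\sqrt{S_t}\,G$. Direct computation gives
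\begin{equation}\label{e:facts}
\E S_t^{-1/2}=\frac{t^{-1/\alpha}}{\sqrt\pi}\int_0^\infty u^{-1/2}e^{-(2u)^{\alpha/2}}\dif u,
\qquad \beta^{-\alpha}=c_\alpha\E|G|^\alpha\le c_\alpha d.
\end{equation}

\subsection{Assumptions and main results}

The assumptions are those of \cite{CJXX}. The first two are in force throughout.

\begin{assumption}\label{a:b}
There are $L,\theta_1>0$ and $K\ge0$ such that, for all $x,y\in\R^d$,
\[
|b(x)-b(y)|\le L|x-y|,\qquad \langle x-y,b(x)-b(y)\rangle\le-\theta_1|x-y|^2+K.
\]
\end{assumption}

\begin{assumption}\label{a:step}
The sequence $(\gamma_n)$ decreases to $0$ and $t_n\to\infty$. For a given $\theta\in(0,1]$,
\begin{equation}\label{e:omega}
\omega:=\limsup_{k\to\infty}\frac{\gamma_k^\theta-\gamma_{k+1}^\theta}{\gamma_{k+1}^{1+\theta}}<\infty.
\end{equation}
\end{assumption}

Our contraction rate is
\begin{equation}\label{e:lambda}
\lambda=\min\Big\{\frac{\theta_1}{16},\ \frac{c_\alpha}{2(R\|A^{-1}\|)^\alpha}\Big\},\qquad R=16\sqrt{K/\theta_1},
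\end{equation}
with $\lambda=\theta_1/16$ if $K=0$. When $\omega<\lambda$, the effect of the initial steps is measured by
\begin{equation}\label{e:D}
D=\sup_{1\le k\le n}\,(\gamma_k/\gamma_n)^\theta e^{-\bar\omega(t_n-t_k)},\qquad \bar\omega=\tfrac12(\lambda+\omega).
\end{equation}
This number is finite. Indeed, \eqref{e:omega} gives an $n_0$ with $(\gamma_k/\gamma_{k+1})^\theta\le1+\bar\omega\gamma_{k+1}\le e^{\bar\omega\gamma_{k+1}}$ for $k\ge n_0$, and so $D\le(\gamma_1/\gamma_{n_0})^\theta$.

\smallskip
\noindent\emph{Convention on constants.} Let $\Lambda=\|A\|\vee\|A^{-1}\|$. The letter $C$ denotes a constant, changing from line to line, with
\[
C\le C_0(d\Lambda)^p.
\]
Here $p$ is an absolute number. The factor $C_0$ depends only on $\alpha,L,\theta_1,K,|b(0)|,\gamma_1$ and the number of steps larger than $\gamma_*=\theta_1/(L^2+|b(0)|^2)$. In Theorem~\ref{t:2} it also depends on $\theta_2$.

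\begin{theorem}\label{t:1}
Let Assumptions~\ref{a:b} and~\ref{a:step} hold with $\theta\le1/\alpha$ and $\omega<\lambda$. Then \eqref{e:SDE} has a unique invariant probability measure $\nu$, and for all $x\in\R^d$ and $n\ge1$,
\begin{equation}\label{e:main}
W_1\big(\Law(X_{t_n}),\Law(Y_{t_n})\big)+W_1\big(\nu,\Law(Y_{t_n})\big)\le\frac{CD}{\lambda-\omega}(1+|x|)\gamma_n^\theta.
\end{equation}
The factor $D$ can be omitted for all sufficiently large $n$.
\end{theorem}

A better rate is available for smoother drifts.

\begin{assumption}\label{a:smooth}
The drift is of class $\mathcal C^2$, and there is $\theta_2>0$ with $|\nabla_v\nabla_ub(x)|\le\theta_2|u||v|$ for all $x,u,v\in\R^d$.
\end{assumption}

\begin{theorem}\label{t:2}
Let Assumptions~\ref{a:b}, \ref{a:step} and~\ref{a:smooth} hold with any $\theta\le1$ and $\omega<\lambda$. Then the conclusions of Theorem~\ref{t:1} hold.
\end{theorem}

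The Pareto scheme does not need Assumption~\ref{a:smooth}.

\begin{theorem}\label{t:3}
Let Assumptions~\ref{a:b} and~\ref{a:step} hold with $\theta\le(2-\alpha)/\alpha$ and $\omega<\lambda$. Then the conclusions of Theorem~\ref{t:1} hold with $\tilde Y$ in place of $Y$.
\end{theorem}

\begin{remark}\label{r:compare}
We compare these statements with Theorems 1.3, 1.7 and 1.8 of \cite{CJXX}, in the arXiv version.

(i) \emph{Rates.} Their three rates are the cases $\theta=\frac1\alpha$, $\theta=1+\frac1\alpha-\frac1\kappa$ with $\kappa\in[1,\alpha)$, and $\theta=\frac{2-\alpha}\alpha$. For the third they impose the step-size condition with exponent $1/\alpha$. This is stronger than ours, since the quotient in \eqref{e:omega} increases with $\theta$.

(ii) \emph{Dimension.} Their condition is $\omega<\rho:=d^{2\alpha-4}2^{-d}\exp(-2^dd^{4-2\alpha})$, and their prefactor is at least a constant times $(\rho-\omega)^{-1}d^5\exp(2^dd^{4-2\alpha})$. Their proof takes the constants of the drift to be independent of $d$, and $\Lambda=O(\sqrt d)$. Under these conventions our $C$ is polynomial in $d$, and $\lambda\ge cd^{-\alpha/2}$ with $c>0$ independent of $d$. So we recover their bounds with the threshold $\rho$ for all large $d$, and with a fixed multiple of $\rho$ for every $d$.

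(iii) \emph{A necessary correction.} That multiple must depend on the drift. Appendix~\ref{s:OU} shows that, with $\rho$ exactly as printed, the statements fail in any given dimension when $\theta_1$ is small. Such constants do appear in the contraction rate of \cite[Lemma 3.2]{CJXX}, but they are dropped in \cite[Lemma 2.6]{CJXX} and in the theorems.

(iv) \emph{Initial steps.} A bound valid for every $n$ must also depend on the initial steps; see Appendix~\ref{s:OU}. This is implicit in \cite{CJXX}, where Lemma 2.7 controls only an upper limit. Our $D$ depends only on $\theta$, $\lambda$ and the steps, so the dimension enters it only through $\|A^{-1}\|$.
\end{remark}

Section~\ref{s:proofs} states four lemmas and deduces the theorems from them. Section~\ref{s:lemmas} proves the lemmas. Appendix~\ref{s:OU} contains the examples just mentioned.

\section{Proof of Theorems \ref{t:1}, \ref{t:2} and \ref{t:3}}\label{s:proofs}

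Let $P_t$ be the semigroup of \eqref{e:SDE}. One step of size $\gamma$ of the two schemes acts by
\[
Q_\gamma f(y)=\E f\big(y+\gamma b(y)+AZ_\gamma\big),\qquad
\tilde Q_\gamma f(y)=\E f\big(y+\gamma b(y)+\gamma^{1/\alpha}A\tilde Z_1/\beta\big).
\]
Telescoping $k\mapsto\E P_{t_n-t_k}h(Y_{t_k})$ gives
\begin{equation}\label{e:telescope}
\E h(X_{t_n})-\E h(Y_{t_n})=\sum_{k=1}^n\E\big[(P_{\gamma_k}-Q_{\gamma_k})P_{t_n-t_k}h(Y_{t_{k-1}})\big],
\end{equation}
and likewise for $\tilde Y$ and $\tilde Q$. Put
\[
\psi(t)=(1+t^{-1/\alpha})e^{-\lambda t}.
\]
Each theorem will follow from the one-step estimate
\begin{equation}\label{e:step}
|(P_\gamma-Q_\gamma)P_th(y)|\le CV(y)\gamma^\theta\int_t^{t+\gamma}\psi(s)\,\dif s,
\end{equation}
or its analogue for $\tilde Q$, for all $h\in\Lip(1)$, $y\in\R^d$, $t\ge0$ and $0<\gamma\le\gamma_1$. If \eqref{e:step} holds for one exponent $\theta$, it holds for all smaller ones.

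In proving \eqref{e:step}, or a bound on $\|P_th\|_{\Lip}$, \emph{we may and do assume that $b$ and $h$ are of class $\mathcal C^1$}. To see this, let $\eta$ be a smooth probability density supported in $\{|z|\le\varepsilon\}$. The drift $b*\eta-(b*\eta)(0)+b(0)$ satisfies the same assumptions with the same constants, agrees with $b$ at $0$, and lies within $2L\varepsilon$ of $b$. Also $h*\eta\in\Lip(1)$ lies within $\varepsilon$ of $h$. By Gronwall's inequality, the corresponding functions $P_th$ converge uniformly on $\R^d$ as $\varepsilon\to0$, so both kinds of estimate pass to the limit.

\subsection{Auxiliary lemmas}

We need only first moments of the schemes.

\begin{lemma}\label{l:moment}
For $\xi=AZ_1$ or $\xi=A\tilde Z_1/\beta$, and all $s>0$,
\begin{equation}\label{e:noise}
\E|\xi|\le C,\qquad \E\big[|s^{1/\alpha}\xi|\wedge|s^{1/\alpha}\xi|^2\big]\le Cs.
\end{equation}
Moreover, $\E V(Y_{t_n})+\E V(\tilde Y_{t_n})\le CV(x)$ for all $n\ge0$.
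\end{lemma}

The next lemma compares the solution with a deterministic curve plus the noise.

\begin{lemma}\label{l:compare}
Let $b$ and $f$ be Lipschitz and of class $\mathcal C^1$. Then $P_tf\in\mathcal C^1$ and $\|P_tf\|_{\Lip}\le e^{Lt}\|f\|_{\Lip}$. If $\phi:[0,\tau]\to\R^d$ is a deterministic $\mathcal C^1$ curve and $U_s=\phi_s+AZ_s$, then
\begin{equation}\label{e:compare}
P_\tau f(\phi_0)=\E f(U_\tau)+\int_0^\tau\E\big\langle\nabla P_{\tau-s}f(U_s),\,b(U_s)-\dot\phi_s\big\rangle\,\dif s.
\end{equation}
\end{lemma}

The main estimate gives contraction and regularity together.

\begin{lemma}\label{l:reg}
For $h\in\Lip(1)$ and $t\ge0$ we have $\|P_th\|_{\Lip}\le Ce^{-\lambda t}$. If $b$ and $h$ are of class $\mathcal C^1$ and $t>0$, then also $\|\nabla P_th\|_{\Lip}\le C\psi(t)$.
\end{lemma}

The last lemma sums the one-step errors.

\begin{lemma}\label{l:sum}
Suppose that $\omega<\lambda$ and that \eqref{e:step} holds. Then the conclusions of Theorem~\ref{t:1} hold. The same is true with $\tilde Q,\tilde Y$ in place of $Q,Y$.
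\end{lemma}

\subsection{Proof of Theorem \ref{t:1}}

Apply \eqref{e:compare} with $f=P_th$, $\tau=\gamma$ and $\phi_s=y+sb(y)$:
\begin{equation}\label{e:euler}
(P_\gamma-Q_\gamma)P_th(y)=\int_0^\gamma\E\big\langle\nabla P_{t+\gamma-s}h(U_s),\,b(U_s)-b(y)\big\rangle\,\dif s.
\end{equation}
By Lemma~\ref{l:reg}, the gradient is bounded by $C\psi(t+\gamma-s)$. Moreover,
\[
\E|b(U_s)-b(y)|\le L\big(s|b(y)|+s^{1/\alpha}\E|AZ_1|\big)\le CV(y)\gamma^{1/\alpha}.
\]
Hence \eqref{e:step} holds with $\theta=1/\alpha$, and Lemma~\ref{l:sum} applies.\qed

\subsection{Proof of Theorem \ref{t:2}}

Fix $s\in(0,\gamma)$ in \eqref{e:euler}. Put $f=P_{t+\gamma-s}h$ and
\[
\Psi(z)=\langle\nabla f(\phi_s+z),\,b(\phi_s+z)-b(\phi_s)\rangle-\langle\nabla f(\phi_s),\nabla_zb(\phi_s)\rangle.
\]
The last term is linear in $z$, and $\E Z_s=0$. So the integrand in \eqref{e:euler} equals
\begin{equation}\label{e:split}
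\E\Psi(AZ_s)+\E\langle\nabla f(U_s),\,b(\phi_s)-b(y)\rangle.
\end{equation}
We have $|b(\phi_s)-b(y)|\le Ls|b(y)|$. The Lipschitz bound and Taylor's formula give, respectively,
\[
|\Psi(z)|\le2L\|f\|_{\Lip}|z|,\qquad
|\Psi(z)|\le\big(L\|\nabla f\|_{\Lip}+\theta_2\|f\|_{\Lip}\big)|z|^2.
\]
By Lemma~\ref{l:reg} and \eqref{e:noise}, the modulus of \eqref{e:split} is therefore at most $CV(y)s\,\psi(t+\gamma-s)$. Hence \eqref{e:step} holds with $\theta=1$, and Lemma~\ref{l:sum} applies.\qed

\subsection{Proof of Theorem \ref{t:3}}

We claim that every Lipschitz function $f$ with a Lipschitz gradient satisfies
\begin{equation}\label{e:pareto}
|\E f(Z_1)-\E f(\tilde Z_1/\beta)|\le C\|\nabla f\|_{\Lip}.
\end{equation}
Assume $f(0)=0$ and write $H=\|\nabla f\|_{\Lip}$. By the choice of $\beta$, the law of $\tilde Z_1/\beta$ is exactly the L\'evy measure of $Z$ restricted to $\{|z|>1/\beta\}$. Thus $Z_1$ has the law of $M+\Sigma$, where $\Sigma=\xi_1+\dots+\xi_N$, the $\xi_i$ are copies of $\tilde Z_1/\beta$, $N$ is Poisson with mean $1$, and $M$ is the centred contribution of the smaller jumps. The variables $M,N,\xi_1,\xi_2,\dots$ are independent, and
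\[
\E|M|^2=\frac{\alpha}{(2-\alpha)\beta^2},\qquad \E|\xi_1|=\frac\alpha{(\alpha-1)\beta}.
\]
Taylor's formula gives $|\E f(M+\Sigma)-\E f(\Sigma)|\le\frac12H\E|M|^2$. Next, $|f(u+v)-f(u)-f(v)|\le H|u||v|$, so by induction
\[
\Big|f(\Sigma)-\sum_{i\le N}f(\xi_i)\Big|\le H\sum_{i<j\le N}|\xi_i||\xi_j|.
\]
Since $\E N=\E[N(N-1)]=1$, we get $|\E f(\Sigma)-\E f(\xi_1)|\le\frac12H(\E|\xi_1|)^2$. Together with \eqref{e:facts}, this proves \eqref{e:pareto}.

Now take $f(z)=P_th(y+\gamma b(y)+\gamma^{1/\alpha}Az)$. If $t>\gamma$, use \eqref{e:pareto}. If $t\le\gamma$, use only the first moments in \eqref{e:noise}. By Lemma~\ref{l:reg},
\[
|(Q_\gamma-\tilde Q_\gamma)P_th(y)|\le
\begin{cases}C\gamma^{2/\alpha}\psi(t),&t>\gamma,\\ C\gamma^{1/\alpha}e^{-\lambda t},&t\le\gamma.\end{cases}
\]
In both cases this is at most $C\gamma^{2/\alpha}\psi(t+\gamma)\le C\gamma^{2/\alpha-1}\int_t^{t+\gamma}\psi(s)\dif s$. Add the estimate \eqref{e:step} for $Q$, already proved with the exponent $1/\alpha>2/\alpha-1$. We obtain \eqref{e:step} for $\tilde Q$ with $\theta=(2-\alpha)/\alpha$, and Lemma~\ref{l:sum} applies.\qed

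\section{Proof of the Auxiliary Lemmas in Section \ref{s:proofs}}\label{s:lemmas}

\subsection{Proof of Lemma \ref{l:moment}}

We have $\PP(S_1>r)\le2\E(1-e^{-S_1/r})\le4r^{-\alpha/2}$, and hence $\PP(|Z_1|>r)\le4\E|G|^\alpha r^{-\alpha}$. Also $\PP(|\tilde Z_1|/\beta>r)\le(\beta r)^{-\alpha}$. So $\PP(|\xi|>r)\le Cr^{-\alpha}$ in both cases. Integrating this tail bound gives \eqref{e:noise}, because $1<\alpha<2$.

Assumption~\ref{a:b} gives $\langle y,b(y)\rangle\le-\theta_1V(y)^2+CV(y)$ and $|b(y)|^2\le\theta_1V(y)^2/\gamma_*$. By concavity of the square root,
\begin{align*}
V(y+\gamma b(y))&\le V(y)+\frac{2\gamma\langle y,b(y)\rangle+\gamma^2|b(y)|^2}{2V(y)}\\
&\le\Big(1-\theta_1\gamma+\frac{\theta_1\gamma^2}{2\gamma_*}\Big)V(y)+C\gamma.
\end{align*}
Since $|\nabla V|\le1$ and $\|\nabla V\|_{\Lip}\le1$, we have $V(w+z)\le V(w)+\langle\nabla V(w),z\rangle+2(|z|\wedge|z|^2)$. By symmetry and \eqref{e:noise}, either innovation therefore adds at most $C\gamma$ to the expectation of $V$.

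For $\gamma\le\gamma_*$, both $Q_\gamma V$ and $\tilde Q_\gamma V$ are thus at most $(1-\theta_1\gamma/2)V+C\gamma$. Here $\theta_1\gamma\le1$, because Assumption~\ref{a:b} forces $\theta_1\le L$. Such a step cannot raise the expectation of $V$ above the larger of its previous value and $2C/\theta_1$. The finitely many steps larger than $\gamma_*$ only change the constant.\qed

\subsection{Proof of Lemma \ref{l:compare}}

Fix a path of $Z$. Let $\Phi_s(y)$ be the value at time $\tau$ of the solution of the ordinary differential equation $\dot y_r=b(y_r+AZ_r)$ with $y_s=y$. The solution of \eqref{e:SDE} started from $y$ at time $s$ is then
\[
X_{s,\tau}(y)=\Phi_s(y-AZ_s)+AZ_\tau.
\]
The vector field is $\mathcal C^1$ in space and c\`adl\`ag in time. So $\Phi$ is locally Lipschitz in $(s,y)$, and $\nabla\Phi_s(y)$ is jointly continuous with norm at most $e^{L(\tau-s)}$. This proves the first assertions, and shows that $\E\nabla(f\circ X_{s,\tau})=\nabla P_{\tau-s}f$.

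As $\Phi$ is constant along solutions, its right derivative in $s$ is $-\nabla\Phi_s(y)\,b(y+AZ_s)$. Hence $s\mapsto X_{s,\tau}(U_s)=\Phi_s(\phi_s)+AZ_\tau$ is Lipschitz, with right derivative $\nabla X_{s,\tau}(U_s)(\dot\phi_s-b(U_s))$. It follows that
\[
f(U_\tau)-f(X_{0,\tau}(\phi_0))=\int_0^\tau\big\langle\nabla(f\circ X_{s,\tau})(U_s),\,\dot\phi_s-b(U_s)\big\rangle\,\dif s.
\]
The integrand is bounded by a constant times $1+|Z_s|$, and the map $X_{s,\tau}$ is independent of $U_s$. Taking expectations gives \eqref{e:compare}.\qed

\subsection{Proof of Lemma \ref{l:reg}}\label{s:reg}

With $R$ as in \eqref{e:lambda} and $\sigma>0$, define
\[
[g]=\sup_{x\ne y}\frac{|g(x)-g(y)|}{R+|x-y|},\qquad T_\sigma g(z)=\E g(z+\sigma AG).
\]
We start with two bounds for Gaussian smoothing.

\begin{lemma}\label{l:gauss}
Let $g:\R^d\to\R$ be continuous with at most linear growth.
\begin{itemize}
\item[(a)] $\|T_\sigma g\|_{\Lip}\le(1+R\|A^{-1}\|/\sigma)\,[g]$.
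\item[(b)] If $|g(y)|\le|y|$ for all $y$, then $|\nabla T_\sigma g(0)|\le C$ and $|\nabla T_\sigma g(z)-\nabla T_\sigma g(0)|\le C|z|/\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|u|=1$ and $v=A^{-1}u$, and put $\zeta=\langle v,G\rangle/|v|$, a standard normal variable. Differentiating the Gaussian density gives
\begin{align*}
\nabla_uT_\sigma g(z)&=\sigma^{-1}|v|\,\E[g(z+\sigma AG)\,\zeta],\\
\nabla_u\nabla_uT_\sigma g(z)&=\sigma^{-2}|v|^2\,\E[g(z+\sigma AG)(\zeta^2-1)].
\end{align*}

(a) The vector $G'=G-\zeta v/|v|$ is independent of $\zeta$. In the first formula we may therefore subtract $g(z+\sigma AG')$ from $g(z+\sigma AG)$. Since $|A(G-G')|=|\zeta|/|v|$,
\[
|\nabla_uT_\sigma g(z)|\le\frac{|v|}\sigma[g]\,\E\Big[\Big(R+\frac{\sigma|\zeta|}{|v|}\Big)|\zeta|\Big]\le\Big(\frac{R|v|}\sigma+1\Big)[g].
\]

(b) The two formulas give $|\nabla T_\sigma g(z)|\le C(|z|+\sigma)/\sigma$ and $\|\nabla^2T_\sigma g(z)\|\le C(|z|+\sigma)/\sigma^2$. Use the first bound at $0$ and when $|z|>\sigma$. When $|z|\le\sigma$, integrate the second along the segment from $0$ to $z$.
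\end{proof}

We now prove Lemma~\ref{l:reg}. Write $u_t=P_th$ and $m(t)=\|u_t\|_{\Lip}$. By Lemma~\ref{l:compare}, $[u_t]\le m(t)\le e^{Lt}$.

\smallskip
\noindent\emph{Step 1: the first large jump.} We show that
\begin{equation}\label{e:weak}
[u_t]\le2e^{-\lambda t}.
\end{equation}
Choose $\ell$ with $c_\alpha\ell^{-\alpha}=2\lambda$. By \eqref{e:lambda}, $\ell\ge R\|A^{-1}\|$. Separating the jumps of $S$ larger than $\ell^2$ writes $Z$, in law, as a sum $Z'+Z''$ of independent L\'evy processes. The process $Z''$ is compound Poisson with rate $2\lambda$. Its jumps have the form $\sigma G$, with an integrable random $\sigma\ge\ell$ independent of $G$. By Lemma~\ref{l:gauss}(a), the jump operator $Jg=\E T_\sigma g$ satisfies
\begin{equation}\label{e:J}
\|Jg\|_{\Lip}\le2[g].
\end{equation}

Let $P'_t$ be the semigroup of \eqref{e:SDE} with $Z'$ in place of $Z$. The squared distance $r_t$ between two solutions driven by the same noise satisfies $\dot r_t\le-2\theta_1r_t+2K$ almost everywhere. Solutions started at $x$ and $y$ are therefore within $e^{-\theta_1t}|x-y|+R/16$ of each other at time $t$. Hence
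\begin{equation}\label{e:Pprime}
[P'_tg]\le\big(e^{-\theta_1t}\vee\tfrac1{16}\big)\|g\|_{\Lip}.
\end{equation}

Conditioning on the first jump of $Z''$ gives
\[
u_t=e^{-2\lambda t}P'_th+\int_0^t2\lambda e^{-2\lambda s}P'_sJu_{t-s}\,\dif s.
\]
Put $w(t)=\sup_{s\le t}e^{\lambda s}[u_s]$, which is finite. By \eqref{e:J}, \eqref{e:Pprime} and $\lambda\le\theta_1/16$,
\[
e^{\lambda t}[u_t]\le1+w(t)\int_0^\infty4\lambda e^{-\lambda s}\big(e^{-\theta_1s}+\tfrac1{16}\big)\dif s\le1+\tfrac12w(t).
\]
As $w$ is nondecreasing, it follows that $w(t)\le2$. This is \eqref{e:weak}.

\smallskip
\noindent\emph{Step 2: freezing the drift along its flow.} Fix $x\in\R^d$ and $0<\tau\le t$. Let $\dot\phi=b(\phi)$ with $\phi_0=x$. Apply \eqref{e:compare} to $f=u_{t-\tau}$ and the translated curve $\phi+z$:
\begin{equation}\label{e:frozen}
u_t(x+z)=\E u_{t-\tau}(\phi_\tau+z+AZ_\tau)+\int_0^\tau\E F_s(z+AZ_s)\,\dif s,
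\end{equation}
where
\[
F_s(y)=\langle\nabla u_{t-s}(\phi_s+y),\,b(\phi_s+y)-b(\phi_s)\rangle,\qquad |F_s(y)|\le Lm(t-s)|y|.
\]
Given $S$, each expectation in \eqref{e:frozen} is a Gaussian smoothing, with $\sigma=\sqrt{S_\tau}$ or $\sigma=\sqrt{S_s}$. By \eqref{e:facts}, $\E S_s^{-1/2}\le Cs^{-1/\alpha}$, which is integrable at $0$. The bounds of Lemma~\ref{l:gauss} therefore allow us to differentiate \eqref{e:frozen} once in $z$ under the integrals.

First evaluate this gradient at $z=0$. Use (a) for the first term and (b) for the integral. Since $x$ is arbitrary,
\begin{equation}\label{e:grad}
m(t)\le(1+C\tau^{-1/\alpha})[u_{t-\tau}]+C_1\int_0^\tau m(t-s)\,\dif s,
\end{equation}
where $C_1$ is a fixed constant of the type $C$. Next subtract the gradient at $0$ from the gradient at $z$. Apply (b) to $F_s$ and to $u_{t-\tau}(\phi_\tau+\cdot)-u_{t-\tau}(\phi_\tau)$. This gives
\begin{equation}\label{e:hess}
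\|\nabla u_t\|_{\Lip}\le C\tau^{-1/\alpha}m(t-\tau)+C\int_0^\tau s^{-1/\alpha}m(t-s)\,\dif s.
\end{equation}

In \eqref{e:grad} take $\tau=(6C_1+L+\lambda)^{-1}$, and put $\bar m(t)=\sup_{s\le t}e^{\lambda s}m(s)$, which is finite. For $t\le\tau$ we have $e^{\lambda t}m(t)\le e$. For $t\ge\tau$, \eqref{e:weak} and \eqref{e:grad} give
\[
e^{\lambda t}m(t)\le C+C_1\tau e^{\lambda\tau}\bar m(t)\le C+\tfrac12\bar m(t).
\]
Hence $m(t)\le Ce^{-\lambda t}$. Inserting this into \eqref{e:hess}, now with $\tau=t\wedge1$, gives $\|\nabla u_t\|_{\Lip}\le C\psi(t)$.\qed

\subsection{Proof of Lemma \ref{l:sum}}

For $s\le1$, Gronwall's inequality and \eqref{e:noise} give $\E|X_s-x|\le CV(x)$. By Lemma~\ref{l:reg}, for $h\in\Lip(1)$,
\[
|P_{t+s}h(x)-P_th(x)|=|\E P_th(X_s)-P_th(x)|\le CV(x)e^{-\lambda t}.
\]
Sum over consecutive unit intervals and note that $1/\lambda\le C$. By completeness, $\Law(X_t)$ has a limit $\nu$ in $W_1$, and
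\begin{equation}\label{e:nu}
W_1(\nu,\Law(X_t))\le CV(x)e^{-\lambda t}.
\end{equation}
By Lemma~\ref{l:reg}, the limit does not depend on $x$. For bounded Lipschitz $h$ we have $\nu(P_sh)=\lim_tP_{t+s}h(x)=\nu(h)$, so $\nu$ is invariant. Any invariant probability measure $\mu$ satisfies $\mu(h)=\mu(P_th)\to\nu(h)$, so $\mu=\nu$.

By \eqref{e:D}, $\gamma_k^\theta\le D\gamma_n^\theta e^{\bar\omega s}$ whenever $s\ge t_n-t_k$. Hence \eqref{e:telescope}, \eqref{e:step} and Lemma~\ref{l:moment} give
\begin{align*}
W_1\big(\Law(X_{t_n}),\Law(Y_{t_n})\big)&\le CV(x)\sum_{k=1}^n\gamma_k^\theta\int_{t_n-t_k}^{t_n-t_{k-1}}\psi(s)\,\dif s\\
&\le CDV(x)\gamma_n^\theta\int_0^\infty e^{\bar\omega s}\psi(s)\,\dif s.
\end{align*}
The last integral is at most $\frac\alpha{\alpha-1}+\frac4{\lambda-\omega}\le\frac C{\lambda-\omega}$. Taking $k=1$ in \eqref{e:D} gives
\begin{equation}\label{e:exp}
e^{-\lambda t_n}\le D\gamma_1^{-\theta}e^{-(\lambda-\bar\omega)t_n}\gamma_n^\theta.
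\end{equation}
Now \eqref{e:main} follows from \eqref{e:nu} and the triangle inequality.

Finally, the terms with $k\ge n_0$ satisfy the same bound with $1$ in place of $D$. The other terms, together with \eqref{e:nu}, contribute $V(x)O(e^{-\lambda t_n})$. By \eqref{e:exp} this is $V(x)o(\gamma_n^\theta)$, so $D$ can be omitted for large $n$. The proof for $\tilde Y$ is identical.\qed

\appendix
\section{Lower bounds for the stable OU process}\label{s:OU}

We justify parts (iii) and (iv) of Remark~\ref{r:compare} with the Ornstein--Uhlenbeck (OU) process. Take $A=I$, $b(y)=-\varepsilon y$ and $x\ne0$. Then $\nu$ is centred, and
\[
\E X_{t_n}=e^{-\varepsilon t_n}x,\qquad \E Y_{t_n}=\E\tilde Y_{t_n}=\pi_nx,\qquad \pi_n=\prod_{k=1}^n(1-\varepsilon\gamma_k).
\]
The $W_1$ distance between two laws is at least the distance between their means.

\smallskip
\noindent\emph{The threshold depends on the drift.} Fix any $\rho>0$ and let $\gamma_k=a/k$ with $a>1/\rho$. Then $\omega=\theta/a<\rho$ for every $\theta\le1$. Choose $\varepsilon$ so that $q=\varepsilon a<(2-\alpha)/\alpha$. We have $\pi_n\ge cn^{-q}$ for some $c>0$, and
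\[
e^{-\varepsilon t_n}/\pi_n\ge e^{-q}/(1-q)>1.
\]
For either scheme, both distances in \eqref{e:main} are thus at least a positive constant times $n^{-q}$. They are not $O(\gamma_n^\theta)$ for any of the three exponents in Remark~\ref{r:compare}(i). So no threshold depending only on $d$ and $\alpha$ can suffice.

\smallskip
\noindent\emph{The constant depends on the initial steps.} Let $\varepsilon=1$, $\gamma_1=2$ and $\gamma_k=\delta k^{-1/2}$ for $k\ge2$, where $0<\delta<1$. Then $\omega=0$ and $t_2>1$, while $W_1(\nu,\Law(Y_{t_2}))\ge(1-\gamma_2)|x|$. As $\delta\to0$, this lower bound tends to $|x|$ and $\gamma_2^\theta$ tends to $0$. So $\omega$ and $\gamma_1$ alone do not control the constant.

\end{document}
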